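# Dimension Mismatch Caps Mutual Nearest-Neighbor Alignment Under Every Coupling: A Sharp Power Law on Spheres and a Population Ceiling on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Nearest Neighbors (MutualNN) is a standard measure of representation alignment, yet it admits no distribution-free tail bounds around its population limit. We ask how large the score can be when the distribution of each representation is fixed and the relation between them is arbitrary. For uniform distributions on spheres of dimensions $d>d'\ge3$, we prove one upper bound on the expected score that holds, with an absolute constant, for every coupling, sample size $N$ and neighborhood size $k\le N-2$. When $d'/d\to\rho^2\in(0,1)$ and $1\ll\log(N/k)\ll d$, the best possible expected score is $(k/N)^{(1-\rho)/(1+\rho)+o(1)}$, and normalized linear projection attains it. For tie-free distributions with densities on manifolds whose dimensions differ by $m$, the population similarity is at most $1-(1-(\sqrt3/2)^m)^{3/2}$, however large the dimensions are. A population score above $0.951$ therefore forces equal dimensions. This ceiling is attained up to a factor $O(m)$ by couplings that depend on $N$ and $k$, and up to a factor polynomial in $d$ by a single distribution on a pair of cubes. The exact exponent for $\log(N/k)$ of order $d$ remains open.

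## 1 Introduction

Much of the evidence that neural networks converge to a shared representation rests on MutualNN, the fraction of $k$-nearest-neighbor relations on which two representations agree (Huh et al., 2024). This score depends strongly on the sample size. For one vision-language pair and $k=10$, Koepke et al. (2026) report $0.135$ on a gallery of 1,024 items and $0.008$ on one of 15 million.

Anonymous (2027) proposes to compare representations through the infinite-sample limit of a score, its *population similarity*. That work obtains distribution-free guarantees for several metrics and proves that MutualNN has none. It establishes the MutualNN limit only under a monotonicity condition. This leaves open what the score tells us about two representations, and how much agreement we could have expected.

We study these questions by fixing the distribution of each representation, which unpaired data can reveal, and maximizing over every way of pairing them. A bound of this kind covers every encoder and training procedure that produces the given marginals. It is hard to obtain because a pairing can be random or discontinuous at every scale, so arguments based on rank or topology do not apply. Our main contributions are:

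1. **A Bound for Every Sample Size.** For spheres of dimensions $d>d'\ge3$, with densities bounded above and below, we bound the expected score of every coupling by an explicit function of $d$, $d'$ and $N/k$, up to a constant (Theorem 1).
2. **An Exact Power Law.** For uniform spheres with $d'/d\to\rho^2\in(0,1)$ and $1\ll\log(N/k)\ll d$, the best possible score decays with exponent $(1-\rho)/(1+\rho)$. No nonlinear relation has a better exponent than projection (Theorem 2).
3. **A Population Ceiling.** For tie-free densities on countable unions of manifolds, we bound the population similarity in terms of the gap between the local dimensions alone. The bound is nontrivial even for a gap of one (Theorem 3).
4. **Matching Constructions.** For constant dimensions, the price of $\sqrt3/2$ per dimension in this ceiling is optimal, up to polynomial factors (Theorem 4).

## 2 Related Work

**Statistical Behavior of MutualNN.** Gröger et al. (2026) calibrate the score against its value for unrelated representations, $k/(N-1)$. We study the other extreme, its maximum over all relations. Yu et al. (2026) find empirically that local intrinsic dimension predicts alignment. Our bounds depend on the marginals, so they are compatible with the impossibility result of Anonymous (2027).

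**Limits of Dimension Reduction.** The closest earlier work is by Lui et al. (2018). They show that no dimension-reducing map has both perfect precision and perfect recall. Their quantitative bounds concern Lipschitz maps, at a worst-case point or on average for special classes of maps. Sao (2026) analyzes neighbor rankings under random linear projections of Gaussian data. Chatziafratis & Indyk (2023), Snoeck et al. (2025) and Arvanitakis et al. (2026) prove dimension lower bounds for finite instances. Our upper bounds require no regularity of the relation, concern the average score, and come with matching constructions.

**Sources of the Techniques.** Random balls and isoperimetry are standard in locality-sensitive hashing (Andoni & Indyk, 2006; Motwani et al., 2007). Our tuned random cap resembles the auxiliary variable in the converse of Reznic et al. (2006). Our construction keeps some coordinates and quantizes the rest, as hybrid digital-analog codes do (Mittal & Phamdo, 2002). The exponent $(1-\rho)/(1+\rho)$ is that of a bivariate Gaussian tail (Ledford & Tawn, 1996). The base $\sqrt3/2$ appears in the clustering coefficient of random geometric graphs (Dall & Christensen, 2002).

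## 3 Notation and Background

The representations $X\in\mathbb R^p$ and $Y\in\mathbb R^{p'}$ have laws $\mu$ and $\nu$. A *coupling* is any joint law $P$ with these marginals. Distances are Euclidean, which on unit vectors gives the same neighbors as cosine distance. The unit sphere of $\mathbb R^{n+1}$ is $\mathbb S^n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Assumption 1** (No ties). Throughout, for $\mu$-almost every $x$, every sphere centered at $x$ is $\mu$-null, including the sphere of radius zero. The same holds for $\nu$.

**Definition 1** (MutualNN). For $N$ independent pairs drawn from $P$ and $1\le k\le N-2$, let
$$S_{N,k}=\frac1{Nk}\sum_{i=1}^N|\mathrm{KNN}_k(X,i)\cap \mathrm{KNN}_k(Y,i)|,\qquad s_{N,k}(P)=\mathbb E\,S_{N,k},$$
where $\mathrm{KNN}_k(X,i)$ indexes the $k$ other sample points nearest to $x_i$. The *population similarity* is $\lim_N s_{N,k}(P)$, when this limit exists. We write $s_k^*(P)=\limsup_N s_{N,k}(P)$, so our bounds do not assume existence.

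**Definition 2** (Alignment ceiling). We write $\bar s_{N,k}(\mu,\nu)=\sup_P s_{N,k}(P)$, with the supremum over all couplings.

**Definition 3** (Stratified distribution). The law $\mu$ is *stratified* if $\mu=\sum_{n=1}^p\mu_n$, where $\mu_n$ has a density with respect to $n$-dimensional volume on a countable union of $n$-dimensional $C^1$ submanifolds. The $\mu_n$ are mutually singular. The *local dimension* $D_X$ equals $n$ at $\mu_n$-almost every point, and $D_Y$ is defined likewise.

For example, the image of a density under a piecewise linear network is stratified whenever it has no atoms.

## 4 Bounding Alignment Under Every Coupling

### 4.1 A Bound for Every Sample Size

We begin with spheres, on which contrastive losses favor uniform distributions (Wang & Isola, 2020). Let $m=d-d'\ge1$. For $t>0$, define
$$a=\sqrt{1-e^{-2t/d}},\qquad b=\sqrt{1-e^{-2t/d'}},\qquad (1-c)^m=\frac{(1+b)^{d'}}{(1+a)^d}=\frac{(1-a)^d}{(1-b)^{d'}},\tag{1}$$
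and set
$$\Delta(t)=-\frac m2\log(1-c^2),\qquad \Delta(0)=0.$$

**Theorem 1** (Finite-Sample Ceiling on Spheres). *Let $d>d'\ge3$. Suppose $\mu$ and $\nu$ have densities in $[1/K,K]$ with respect to the uniform laws on $\mathbb S^d$ and $\mathbb S^{d'}$. For $1\le k\le N-2$, put $L=\log(N/k)$ and $\ell=L-\frac12\log(1+L)$. Then, with an absolute constant $C$,*
$$\bar s_{N,k}(\mu,\nu)\le CK^4e^{-\Delta(\ell)}\le CK^4\exp\Big(-\frac m{42}\min\Big\{1,\frac Ld\Big\}\Big).$$

The proof is in Appendix C.1.

**Why Does the Coupling Not Matter?** Select the data points whose $Y$ representation falls in a random cap. Every pair of $Y$-neighbors is selected with at least a known probability. In the $X$ space the selected points may be scattered arbitrarily, but their total mass is unchanged. A set of that mass contains the most pairs of $X$-neighbors when it is itself a cap. Comparing the two counts bounds the number of shared pairs. The parameter $c$ sets the size of the random cap, which in high dimension must be far smaller than a neighborhood.

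### 4.2 The Exact Power Law in High Dimension

**Theorem 2** (Optimal Decay Exponent). *Let $\mu$ and $\nu$ be uniform on $\mathbb S^d$ and $\mathbb S^{d'}$. Suppose that $d'/d\to\rho^2$ with $0<\rho<1$, that $N/k\to\infty$, and that $\log(N/k)=o(d)$. Then*
$$\bar s_{N,k}(\mu,\nu)=\Big(\frac kN\Big)^{\gamma+o(1)},\qquad \gamma=\frac{1-\rho}{1+\rho}.$$
*The exponent is attained when $Y$ is the normalized projection of $X$ onto $d'+1$ coordinates.*

The proof is in Appendix C.2. For fixed dimensions the power law eventually ends, since $e^{-\Delta(t)}\to(\sqrt3/2)^m$ as $t\to\infty$. We show next that the optimum has this plateau too, well beyond the spherical case.

### 4.3 The Ceiling at the Population Level

For integers $m\ge0$, let
$$\psi(m)=1-\big(1-(\sqrt3/2)^m\big)^{3/2}\ \le\ \tfrac32\,(\sqrt3/2)^m.$$

**Theorem 3** (Population Ceiling). *Let $\mu$ and $\nu$ be stratified and satisfy Assumption 1. There is a function $\varepsilon$, depending only on $\mu$ and $\nu$, with $\varepsilon(\alpha)\to0$ as $\alpha\to0$, such that every coupling $P$ satisfies*
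$$s_{N,k}(P)\le \mathbb E_P\,\psi(|D_X-D_Y|)+\varepsilon(k/N).$$
*In particular, $s_k^*(P)\le\mathbb E_P\,\psi(|D_X-D_Y|)$ for every $k$.*

**Theorem 4** (Attaining the Ceiling). *Let $d>d'\ge1$ and $m=d-d'$.*

*(a) Let $\mu$ and $\nu$ be stratified, satisfy Assumption 1, and have constant local dimensions $d$ and $d'$. Whenever $k/N$ is small enough, depending on $\mu$ and $\nu$,*
$$m^{-1}(\sqrt3/2)^m\lesssim\bar s_{N,k}(\mu,\nu)\lesssim(\sqrt3/2)^m.$$

*(b) There is a distribution on $[0,1]^d\times[0,1]^{d'}$, with bounded marginal densities, whose population similarity exists for every $k$ and is $\gtrsim d^{-5}(\sqrt3/2)^m$.*

The proofs are in Appendices C.3 and C.4.

## 5 What a Score Certifies

The following values of the ceiling are rounded up.

| Dimension gap $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\psi(m)$ | 0.951 | 0.875 | 0.633 | 0.334 | 0.084 |

Read in reverse, Theorem 3 is a statistical form of invariance of dimension.

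**Corollary 1** (Alignment Constrains Dimension). *Under the assumptions of Theorem 3, fix $k$ and write $s^*=s_k^*(P)$. Then $\limsup_NS_{N,k}=s^*$ almost surely, and*
$$P(D_X\ne D_Y)\le21(1-s^*).$$
*If the local dimensions are constants $d,d'$ and $s^*>0$, then $|d-d'|\le7\log\frac3{2s^*}$. If moreover $s^*>0.951$, then $d=d'$.*

The proof is in Appendix C.5.

The results also affect how a low score should be read. Under the hypotheses of Theorem 2, halving the dimension forces decay with exponent at least $3-2\sqrt2\approx0.17$. This holds even if each representation determines the other exactly. A score that collapses on large galleries therefore need not mean that either representation has lost information.

## 6 Conclusion

MutualNN obeys sharp laws that hold however two representations are related. Between uniform spheres of proportional dimensions, a mismatch forces an exact power law while $1\ll\log(N/k)\ll d$. Between manifolds at the population level, each dimension of mismatch costs a factor of $\sqrt3/2$. Both laws come from one counting argument, and on spheres they are the two ends of one bound.

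# Appendix

Appendix A states limitations, Appendix B collects tools, and Appendix C proves the results in order.

## A Limitations

We do not determine the optimal exponent when $\log(N/k)$ is comparable to $d$, although Theorem 1 gives an upper bound there. The constant $C$ is not computed, and the error term in Theorem 3 has no explicit rate. The coupling in Theorem 4(a) depends on $N$ and $k$. Theorem 4(b) matches the exponent of the ceiling when $m\gg\log d$. All results concern independent samples from a joint law, so embeddings fitted to the evaluation sample are not covered. We report no experiments, and we do not claim that dimension mismatch explains any particular measurement.

## B Preliminaries and Notation

### B.1 General Tools

**Rearrangement** (Lieb & Loss, 2001, Theorem 3.7; Baernstein & Taylor, 1976). Fix $r>0$. Among subsets of $\mathbb R^n$ or $\mathbb S^n$ of a given measure, a ball or cap contains the largest measure of pairs with $|x-x'|\le r$.

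The same bound holds for $\iint f(x)f(x')\mathbf 1\{|x-x'|\le r\}$ when $0\le f\le1$ has bounded support and the given integral. Indeed, on a bounded domain $f$ is a weak $L^2$ limit of indicators with that integral, and the kernel defines a compact operator.

**Log-concavity** (Prékopa, 1973). Marginals of log-concave functions are log-concave. Hence so are their convolutions, and the integral $u\mapsto\int_{-\infty}^uf$ of a log-concave $f$.

**Differentiation** (Mattila, 1995, Chapter 2). Let $\mu$ and $\lambda$ be Radon measures on Euclidean space. For $\lambda$-almost every $x$, the ratio $\mu(B(x,r))/\lambda(B(x,r))$ converges, as $r\to0$, to the density of the part of $\mu$ that is absolutely continuous with respect to $\lambda$.

**Bounded differences** (McDiarmid, 1989). If replacing one of $N$ independent inputs almost surely changes $S$ by at most $\delta$, then $\mathbb P(|S-\mathbb ES|\ge t)\le2\exp(-2t^2/(N\delta^2))$.

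**Completion.** A measure whose marginals are dominated by $\mu$ and $\nu$ is dominated by a coupling. To obtain one, add the normalized product of the two remainders.

### B.2 Scores and Overlaps

For independent draws $(X,Y)$ and $(X',Y')$ from $P$, put
$$U=\mu\big(B(X,|X-X'|)\big),\qquad V=\nu\big(B(Y,|Y-Y'|)\big),\qquad J(\alpha)=\mathbb P(U\le\alpha,\ V\le\alpha).$$
By Assumption 1, $U$ and $V$ are each uniform on $[0,1]$ given $(X,Y)$. In particular, $J(\alpha)\le\alpha$.

**Lemma 1.** *Let $\alpha=k/(4(N-1))$. Let $\zeta\sim\mathrm{Beta}(k+1,N-1-k)$, so that $\mathbb E\zeta\le2k/N$. Then*
$$\frac{J(\alpha)}{8\alpha}\le s_{N,k}(P)\le\mathbb E\,\frac{J(\zeta)}\zeta.$$

*Proof.* By symmetry, $s_{N,k}$ is $(N-1)/k$ times the probability that point 2 is a neighbor of point 1 in both spaces. Given these two points, the numbers of closer points are $\mathrm{Bin}(N-2,U)$ and $\mathrm{Bin}(N-2,V)$, and both must be less than $k$.

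If $U,V\le\alpha$, each condition fails with probability at most $1/4$ by Markov's inequality. This proves the lower bound.

Both conditions hold with conditional probability at most $\mathbb P(\zeta_0\ge\max(U,V)\mid U,V)$, where $\zeta_0\sim\mathrm{Beta}(k,N-1-k)$ is the $k$th smallest of $N-2$ independent uniform variables. Since $\mathbb E\zeta_0=k/(N-1)$, we get $s_{N,k}\le\mathbb EJ(\zeta_0)/\mathbb E\zeta_0$. The size-biased version of $\zeta_0$ is $\zeta$. ∎

For a finite tie-free sample, let $T$ be the number of shared ordered neighbor pairs divided by $k$, so that $T=NS_{N,k}$. In a sample of at most $k+1$ points, all other points count as neighbors. The next argument is due to Stone (1977).

**Lemma 2.** *Inserting one point changes $T$ by at most $C_1=1+5^p+5^{p'}$.*

*Proof.* A $\frac12$-net of the unit sphere gives a cover of $\mathbb R^p$ by at most $5^p$ cones of angular diameter less than $\pi/3$, with apex at the new point. If $x,x'$ lie in one cone and $x'$ is nearer the apex, then $x$ is closer to $x'$ than to the apex. So at most $k$ points in each cone acquire the new point as a neighbor, and each changes $T$ by at most $1/k$. The same holds in $\mathbb R^{p'}$. The new point's own lists contribute at most $1$. ∎

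### B.3 Spherical Caps

A coordinate of a uniform point on $\mathbb S^n$ has density $\varphi_n(x)=\kappa_n(1-x^2)^{n/2-1}$ on $(-1,1)$, where $\kappa_n=1/\mathrm B(n/2,1/2)\asymp\sqrt n$. For $0\le h<1$, write
$$\sigma_n(h)=\int_h^1\varphi_n,\qquad \mathcal E_n(h)=(1-h^2)^{n/2}.$$

**Lemma 3.** *The ratio $\sigma_n(h)/\mathcal E_n(h)$ is nonincreasing in $h$ and in $n$, and*
$$\sigma_n(h)\asymp\frac{\mathcal E_n(h)}{1+h\sqrt n}.$$
*If $d\ge d'$ and $\mathcal E_d(h)=\mathcal E_{d'}(h')$, then $\sigma_d(h)\le C_0\,\sigma_{d'}(h')$ for an absolute constant $C_0\ge1$.*

*Proof.* Substituting $\mathcal E_n(x)=v\,\mathcal E_n(h)$ gives
$$\frac{\sigma_n(h)}{\mathcal E_n(h)}=\frac{\kappa_n}n\int_0^1\frac{dv}{\sqrt{1-(1-h^2)v^{2/n}}}=\frac12\,\mathbb E\sqrt{\frac{1-Z}{1-(1-h^2)Z}},\qquad Z\sim\mathrm{Beta}\big(\tfrac n2,\tfrac12\big).$$
The last integrand is at most $1$ and is nonincreasing in $h$ and $Z$. Since $Z$ increases stochastically with $n$, both monotonicity claims follow.

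For the estimate, use also $h^2\le1-(1-h^2)v^{2/n}\le h^2+\frac2n\log\frac1v$. Finally, $n(1-e^{-2t/n})$ increases with $n$, so $\mathcal E_d(h)=\mathcal E_{d'}(h')$ implies $h'\sqrt{d'}\le h\sqrt d$. ∎

**Lemma 4.** *The quantities in (1) satisfy*
$$\frac a3\le c\le\frac a{1+a},\qquad 0\le\Delta'(t)\le1,\qquad \Delta(t)\ge\frac m{21}\min\Big\{1,\frac td\Big\}.$$

*Proof.* Since $b\ge a$, we have $(1-c)^m\ge(1+a)^{-m}$, which is the upper bound on $c$.

For real $x>0$, let $a_x=\sqrt{1-e^{-2t/x}}$. Differentiation gives
$$\frac{\partial}{\partial x}\big[x\log(1+a_x)\big]=\frac{(1+a_x)\log(1+a_x)+(1-a_x)\log(1-a_x)}{2a_x}\ge\frac{a_x}2.$$
By (1), $-\log(1-c)$ is the average of this derivative over $[d',d]$, where $a_x\ge a$. Hence $c\ge1-e^{-a/2}\ge a/3$.

Differentiating (1) in $t$ gives $mc'/(1-c)=1/a-1/b$. Therefore
$$\Delta'(t)=\frac c{1+c}\Big(\frac1a-\frac1b\Big)\in[0,1].$$
Finally, $\Delta\ge mc^2/2\ge ma^2/18$ and $a^2\ge(1-e^{-2})\min\{1,t/d\}$. ∎

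## C Proofs

### C.1 Finite-Sample Ceiling on Spheres (Theorem 1)

First suppose that both marginals are uniform. Fix $t>0$, take $a,b,c$ from (1), and define $h,h'\ge0$ by
$$1-h^2=\frac{1-a}{1-c},\qquad 1-h'^2=\frac{1-b}{1-c}.$$
Lemma 4 gives $1/(1-c)\le1+a\le1+b$, so $h\ge a$ and $h'\ge b$. By (1), $\mathcal E_d(h)=\mathcal E_{d'}(h')$. The cap masses $\beta=\sigma_d(h)$ and $\beta'=\sigma_{d'}(h')$ therefore satisfy $\beta\le C_0\beta'$.

**Step 1: Two points in a cap.** Let $\xi,\xi'$ be independent and uniform in the cap $\{x_1\ge h_0\}$ of $\mathbb S^n$, where $h_0\ge0$. Let $u,u'$ be their first coordinates. Then
$$\langle\xi,\xi'\rangle=uu'+R\eta,\qquad R=\sqrt{(1-u^2)(1-u'^2)},$$
where $\eta$ is independent of $(u,u')$ and has density $\varphi_{n-1}$.

Put $g=\log(\mathcal E_n(h_0)/\mathcal E_n(u))$, and define $g'$ from $u'$ likewise. By the monotonicity in Lemma 3, these independent variables are stochastically dominated by a standard exponential variable. We have
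$$R=(1-h_0^2)e^{-(g+g')/n},\qquad 1-(uu'+R\eta)\ge R(1-\eta).\tag{2}$$
The inequality holds for every real $\eta$, because $1-uu'\ge R$.

**Step 2: A set of mass $\beta'$ contains few $X$-neighbor pairs.** Take $n=d$ and $h_0=h$. By (2), the event $\langle\xi,\xi'\rangle\ge a$ implies $1-\eta\le(1-c)e^{(g+g')/d}$.

The density of $1-\eta$ is proportional to $s^{(d-3)/2}(2-s)^{(d-3)/2}$ on $(0,2)$. Hence $\mathbb P(1-\eta\le\lambda s)\le\lambda^{(d-1)/2}\,\mathbb P(1-\eta\le s)$ for $\lambda\ge1$. It follows that
$$\mathbb P(\langle\xi,\xi'\rangle\ge a)\le\sigma_{d-1}(c)\,\mathbb Ee^{(g+g')/2}\le4\sigma_{d-1}(c).$$

Now let $0\le f\le1$ have mean $\beta'$ on $\mathbb S^d$. Apply rearrangement to $f/j$, where $j=\lceil\beta'/\beta\rceil$. Since $j\beta\le\beta+\beta'\lesssim\beta'$ and $a/3\le c\le1/2$, Lemma 3 gives
$$\mathbb E\big[f(X)f(X')\mathbf 1\{\langle X,X'\rangle\ge a\}\big]\le4j^2\beta^2\sigma_{d-1}(c)\lesssim\beta'^2\,\frac{(1-c^2)^{d/2}}{1+a\sqrt d}.\tag{3}$$

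**Step 3: A random cap often contains a given $Y$-neighbor pair.** For $y,y'\in\mathbb S^{d'}$ with $\langle y,y'\rangle=s$, and uniform $w\in\mathbb S^{d'}$, let
$$\Lambda(s)=\mathbb P\big(\langle w,y\rangle\ge h',\ \langle w,y'\rangle\ge h'\big).$$
This function is continuous. It is nondecreasing, as one sees by slicing the sphere into circles parallel to the plane of $y$ and $y'$.

Apply Step 1 with $n=d'$ and $h_0=h'$. By Bayes' rule, $\langle\xi,\xi'\rangle$ has density $\Lambda\varphi_{d'}/\beta'^2$. We can also compute this density by conditioning on $u,u'$. The two expressions agree almost everywhere, so continuity and Fatou's lemma give
$$\frac{\Lambda(b)\varphi_{d'}(b)}{\beta'^2}\ge\mathbb E\,\frac{\varphi_{d'-1}(\eta_0)}R,\qquad \eta_0=\frac{b-uu'}R.$$

We claim that $\eta_0\le c$. Write $u=\cos\vartheta$ and $u'=\cos\vartheta'$. The function
$$uu'+cR=\cos\vartheta\cos\vartheta'+c\sin\vartheta\sin\vartheta'$$
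is concave in each angle on $[0,\arccos h']$, so its minimum is at a corner. The corner values are $1$, $h'$ and $h'^2+c(1-h'^2)=b$. All are at least $b$, which proves the claim.

The event $g,g'\le1/4$ has probability at least $(1-e^{-1/4})^2$. On it, (2) gives $1-\eta_0\le e^{1/(2d')}\le1+1/d'$. Thus $-1/d'\le\eta_0\le c$, and since $d'\ge3$,
$$\varphi_{d'-1}(\eta_0)\gtrsim\sqrt{d'}\,(1-c^2)^{d'/2}.$$
Also $R\le1-h'^2\le1-b^2$, and $(1-b^2)\varphi_{d'}(b)=\kappa_{d'}e^{-t}$. Therefore
$$\Lambda(b)\gtrsim\beta'^2e^t(1-c^2)^{d'/2}.\tag{4}$$

**Step 4: Double counting.** For any coupling, let $f_w(x)=\mathbb P(\langle w,Y\rangle\ge h'\mid X=x)$. Then $0\le f_w\le1$, and $f_w$ has mean $\beta'$. Averaging over $w$ gives
$$\Lambda(b)\,\mathbb P\big(\langle X,X'\rangle\ge a,\ \langle Y,Y'\rangle\ge b\big)\le\mathbb E\big[f_w(X)f_w(X')\mathbf 1\{\langle X,X'\rangle\ge a\}\big].$$
By (3), (4) and Lemma 3,
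$$\mathbb P\big(\langle X,X'\rangle\ge a,\ \langle Y,Y'\rangle\ge b\big)\lesssim\frac{e^{-t}(1-c^2)^{m/2}}{1+a\sqrt d}\asymp\sigma_d(a)\,e^{-\Delta(t)}.\tag{5}$$

**Step 5: From overlaps to scores.** For $0<\alpha\le1$, put
$$L_\alpha=\log(1/\alpha),\qquad \ell_\alpha=L_\alpha-\tfrac12\log(1+L_\alpha),\qquad \omega(\alpha)=e^{-\Delta(\ell_\alpha)}.$$
We claim that $J(\alpha)\lesssim\alpha\,\omega(\alpha)$. For $\alpha\ge1/(2C_0)$ this is trivial, because $\omega(\alpha)\ge\alpha$ by Lemma 4.

Otherwise, choose $t$ with $\sigma_d(a)=C_0\alpha$. Lemma 3 gives $\sigma_{d'}(b)\ge\alpha$, so (5) yields $J(\alpha)\lesssim\alpha e^{-\Delta(t)}$. Since $a\sqrt d\le\sqrt{2t}$, Lemma 3 also gives $e^{-t}\lesssim\alpha\sqrt{1+t}$. Thus either $t\ge L_\alpha$ or $e^{-t}\lesssim e^{-\ell_\alpha}$. In both cases $t\ge\ell_\alpha-O(1)$, and the claim follows from $0\le\Delta'\le1$.

The same derivative bound gives $\omega(\lambda\alpha)\le\max\{1,\lambda\}\,\omega(\alpha)$ whenever $\lambda\alpha\le1$.

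Now allow densities in $[1/K,K]$. Complete $P/K$ to a coupling $P'$ of the uniform laws. A cap of $\mu$-mass or $\nu$-mass $\alpha$ has uniform mass at most $K\alpha$, so
$$J_P(\alpha)\le K^2J_{P'}(\min\{1,K\alpha\})\lesssim K^4\alpha\,\omega(\alpha).$$
By Lemma 1,
$$s_{N,k}(P)\lesssim K^4\,\mathbb E\,\omega(\zeta)\le K^4\omega(k/N)\,\mathbb E\big[1+N\zeta/k\big]\le3K^4e^{-\Delta(\ell)}.$$
The second inequality of the theorem follows from Lemma 4 and $\ell\ge L/2$. ∎

### C.2 Optimal Decay Exponent (Theorem 2)

**Upper bound.** Take $t=\ell\sim L=o(d)$ in (1). Then $a\sim\sqrt{2L/d}$, $b\sim\sqrt{2L/d'}$ and $mc\sim\sqrt{2L}\,(\sqrt d-\sqrt{d'})$. Hence $\Delta(\ell)\sim mc^2/2\sim\gamma L$. Since $L\to\infty$, Theorem 1 gives the upper bound.

**Lower bound.** Write $X=(\sqrt Z\,Y,\sqrt{1-Z}\,W)$, where $Y\in\mathbb S^{d'}$ and $W\in\mathbb S^{m-1}$. The variables $Y,W,Z$ are independent, $Y$ and $W$ are uniform, and $Z\to\rho^2$ in probability.

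Let $\alpha=k/(4(N-1))$. By Lemma 3, the caps of mass $\alpha$ in the two spaces have thresholds asymptotic to $\sqrt{2L/d}$ and $\sqrt{2L/d'}$. Fix $\delta>0$ and consider the independent events
$$\langle Y,Y'\rangle\ge(1+\delta)\sqrt{2L/d'},\qquad \langle W,W'\rangle\ge(1+\delta)\sqrt{2\gamma L/m},\qquad Z,Z'=\rho^2+o(1).$$
The last tolerance is chosen to vanish slowly enough that the third event has probability tending to one. By Lemma 3, the intersection has probability $\exp\big(-(1+\delta)^2(1+\gamma+o(1))L\big)$.

On the intersection,
$$\langle X,X'\rangle\ge(1+\delta-o(1))\Big(\rho+\sqrt{\gamma(1-\rho^2)}\Big)\sqrt{2L/d}=(1+\delta-o(1))\sqrt{2L/d}.$$
So eventually $U,V\le\alpha$ there. Lemma 1, followed by $\delta\to0$, gives $s_{N,k}\ge e^{-(\gamma+o(1))L}$. ∎

### C.3 Population Ceiling (Theorem 3)

For $z\in\mathbb R^n$, let $v_n(z)$ be the volume of a ball of radius $|z|$. The map $v_n$ sends Lebesgue measure on $\mathbb R^n$ to Lebesgue measure on $[0,\infty)$.

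Let $\lambda_n(v)$ be the volume of the intersection of two unit-volume balls whose centers differ by $z$, where $v_n(z)=v$. Put $G_n(v)=\int_0^v\lambda_n$. This is the measure of the pairs $(x,x')$ in a unit-volume ball with $v_n(x-x')\le v$.

**Lemma 5.** *We have $G_n(1)=\frac32\lambda_n(1)=3\sigma_{n+1}(1/2)$ and $G_n(v)\le v^{2/3}G_n(1)$. For $n\ge n'$, we have $G_n(1)\le(\sqrt3/2)^{n-n'}G_{n'}(1)$.*

*Proof.* The number $G_n(1)$ is the measure of the triangles $(0,x,x')$ whose three sides all have $v_n\le1$. By symmetry, each side is the longest on a third of this set. Given a longest side with $v_n=v$, the remaining vertex ranges over a set of volume $v\lambda_n(1)$. Hence $G_n(1)=3\int_0^1v\lambda_n(1)\,dv=\frac32\lambda_n(1)$.

A coordinate of a uniform point in the ball of radius one has density $\varphi_{n+1}$, so $\lambda_n(1)=2\sigma_{n+1}(1/2)$. The last claim now follows from the monotonicity in $n$ in Lemma 3.

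The logarithm of the intersection volume is concave and nonincreasing in $|z|$, and $|z|$ is a convex function of $u=\log v$. So $e^u\lambda_n(e^u)$ is log-concave in $u$, and so is its integral $G_n(e^u)$. At $u=0$, the slope of $\log G_n(e^u)$ is $\lambda_n(1)/G_n(1)=2/3$. The tangent line there gives the remaining claim. ∎

Call a compactly supported measure $Q$ on $\mathbb R^n\times\mathbb R^{n'}$ *admissible* if both marginals are dominated by Lebesgue measure. Write
$$I_Q(\alpha)=(Q\otimes Q)\{v_n(x-x')\le\alpha,\ v_{n'}(y-y')\le\alpha\}.$$

**Lemma 6** (Flat ceiling). *If $Q$ is admissible with mass $M$, then $I_Q(\alpha)\le\psi(|n-n'|)M\alpha$.*

*Proof.* Assume $n\ge n'$ and $M>0$. By dilating both spaces and rescaling $Q$, we may take $\alpha=1$. Write $I_Q(1)=\theta M$.

For $w\in\mathbb R^{n'}$, restrict $Q$ to $\{v_{n'}(y-w)\le1\}$, and let $f_w$ be the density of its first marginal. Then $0\le f_w\le1$. The integrals $M_w=\int f_w$ satisfy $M_w\le1$ and $\int M_w\,dw=M$.

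The fraction of a ball that overlaps its translate by a fixed vector increases with the radius. Rearrangement therefore gives
$$\iint f_w(x)f_w(x')\mathbf 1\{v_n(x-x')\le1\}\,dx\,dx'\le M_wG_n(1).$$
Integrating over $w$,
$$\iint\mathbf 1\{v_n(x-x')\le1\}\,\lambda_{n'}\big(v_{n'}(y-y')\big)\,dQ\,dQ\le MG_n(1).\tag{6}$$

The image of $Q\otimes Q$ under $v_{n'}(y-y')$ has density at most $M$. The pairs counted by $I_Q(1)$ thus give a measure on $[0,1]$ with mass $\theta M$ and density at most $M$. In particular, $\theta\le1$. Since $\lambda_{n'}$ is nonincreasing, the left side of (6) is at least $M\int_{1-\theta}^1\lambda_{n'}$. By Lemma 5,
$$1-(1-\theta)^{2/3}\le\frac{G_{n'}(1)-G_{n'}(1-\theta)}{G_{n'}(1)}\le\frac{G_n(1)}{G_{n'}(1)}\le(\sqrt3/2)^{n-n'}.$$
Solving for $\theta$ proves the lemma. ∎

**Lemma 7** (Charts). *Let $\mu$ be stratified and $0<\eta<1/2$. There are $r_0>0$, disjoint compact sets $F_n\subset\operatorname{supp}\mu$ of total mass at least $1-\eta$, with $D_X=n$ on $F_n$, and continuous injections $\chi_n:F_n\to\mathbb R^n$ such that:*

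*(i) the image of $\mu|_{F_n}$ has a Lebesgue density with values in $[1-\eta,1]$ on $\chi_n(F_n)$;*

*(ii) for $x,x'\in F_n$ with $0<|x-x'|\le r_0$,*
$$1-\eta\le\frac{\mu(B(x,|x-x'|))}{v_n(\chi_n(x)-\chi_n(x'))}\le1+\eta.$$

*Proof.* Differentiate $\mu$ locally with respect to volume on each submanifold. At $\mu_n$-almost every $x$, the ratio of $\mu(B(x,r))$ to the volume of an $n$-dimensional ball of radius $r$ converges to the density $f(x)\in(0,\infty)$.

Fix $\delta>0$. By Egorov's theorem and inner regularity, there are finitely many disjoint compact pieces of total mass at least $1-\eta$ with the following properties. On each piece, $\mu$ agrees with a single $\mu_n$, the convergence is uniform, and $f$ varies by a factor of at most $1+\delta$. Each piece also lies in a $(1+\delta)$-bi-Lipschitz chart of one submanifold.

Dilate each chart so that the image density lies in $[(1+\delta)^{-2n-1},1]$, and translate the images to make them disjoint. Let $F_n$ be the union of the $n$-dimensional pieces. Both claims hold once $\delta$ and $r_0$ are small enough, with $r_0$ less than the distance between any two pieces. ∎

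**Proof of Theorem 3.** Apply Lemma 7 to both marginals, obtaining sets $F_n$ and $F'_{n'}$. Pairs whose first point lies outside $\bigcup F_n\times\bigcup F'_{n'}$ contribute at most $2\eta\alpha$ to $J(\alpha)$.

For $x\in F_n$, the radius of the ball of mass $\alpha$ around $x$ tends to zero with $\alpha$, uniformly in $x$ by compactness. By differentiation, the fraction of its mass outside $F_n$ tends to zero for almost every such $x$. Dominated convergence gives
$$\mathbb P(X\in F_n,\ X'\notin F_n,\ U\le\alpha)=o(\alpha).$$
The same holds for $Y$, and both errors depend only on the marginals.

In each remaining pair, both points lie in one set $F_n\times F'_{n'}$. The charts send the restriction of $P$ to this set to an admissible measure $Q_{nn'}$. For small $\alpha$, property (ii) bounds the contribution of these pairs by $I_{Q_{nn'}}(\alpha/(1-\eta))$. Lemma 6 now gives
$$\frac{J(\alpha)}\alpha\le\frac{\mathbb E_P\,\psi(|D_X-D_Y|)}{1-\eta}+2\eta+o(1),$$
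uniformly in $P$. Since $\eta$ is arbitrary, the function
$$\varepsilon_0(\alpha)=\sup_P\big(J(\alpha)/\alpha-\mathbb E_P\,\psi(|D_X-D_Y|)\big)_+\le1$$
tends to zero with $\alpha$. Lemma 1 and Markov's inequality for $\zeta$ prove the theorem with $\varepsilon(x)=2\sqrt x+\sup_{\alpha\le\sqrt x}\varepsilon_0(\alpha)$. ∎

### C.4 Attaining the Ceiling (Theorem 4)

Put $\tau=m^{-1}(\sqrt3/2)^m$.

**Lemma 8.** *Suppose $\delta=4d^{3/2}\alpha^{1/d}\le1/4$. Let $E\subset\mathbb R^d$ and $E'\subset\mathbb R^{d'}$ be compact. Suppose that each has a $\delta$-neighborhood of volume at most $2$, and that each meets every translate of itself by a vector of length at most $\delta$ in volume at least $1/2$. Then some admissible $Q$ on $E\times E'$ has $I_Q(\alpha)\gtrsim\tau\alpha$.*

*Proof.* **One block.** Let $B_n\subset\mathbb R^n$ be the centered ball of radius $\sqrt n$. Its volume satisfies $V_n\ge1$ and, by Stirling's formula, $V_n\asymp(2\pi e)^{n/2}/\sqrt n$. Since $B_m\times B_{d'}\subset B_d$,
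$$m^{-1/2}V_d\lesssim V_mV_{d'}\le V_d.$$

Let $A=B_m\times[0,2d']^{d'}$, and pair $x=(u,w)\in A$ with $y=V_m^{1/d'}w$. This sends Lebesgue measure on $A$ to Lebesgue measure on a cube $A'$. It therefore defines an admissible measure $Q_0$ of mass $M=|A|$.

Call a pair *good* if $|u-u'|\le\sqrt m$ and $|w-w'|\le\sqrt{d'}$. A good pair has $v_d(x-x')\le V_d$ and $v_{d'}(y-y')\le V_mV_{d'}\le V_d$. A translation of length at most $\sqrt{d'}$ keeps at least half of $[0,2d']^{d'}$ inside that cube. Lemmas 3 and 5 give $G_m(1)\asymp m^{-1/2}(\sqrt3/2)^m$, so the good pairs have measure at least
$$\tfrac12G_m(1)\,MV_mV_{d'}\gtrsim\tau MV_d.$$

Dilate both spaces so that volumes are multiplied by $\alpha/V_d$. Rescale $Q_0$ to keep its marginals Lebesgue, and retain the notation. The good pairs now have measure $\gtrsim\tau M\alpha$ and are counted by $I_{Q_0}(\alpha)$. Both $A$ and $A'$ contain the origin and have diameter at most $\delta$; for $A'$ we use $V_m\le V_d$. In particular, $M\le1/4$.

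**Random packing.** Choose sets of volume $2$ containing the $\delta$-neighborhoods of $E$ and $E'$. Take $\lfloor1/(4M)\rfloor$ copies of $Q_0$, and translate each in the two spaces by independent uniform vectors from these sets.

From each copy, keep the points $(x,y)\in E\times E'$ for which $x$ lies in no other copy of $A$ and $y$ lies in no other copy of $A'$. The sum $Q$ of the kept parts is admissible.

Both members of a given good pair land in $E\times E'$ with probability at least $1/16$. Given this, each of its four positions is covered by another copy with probability at most $1/8$. The pair therefore survives with probability at least $1/32$. There are at least $1/(8M)$ copies, so $\mathbb E\,I_Q(\alpha)\gtrsim\tau\alpha$. Some realization attains this bound. ∎

**Proof of (a).** The upper bound follows from Theorem 3. For the lower bound, apply Lemma 7 with $\eta=1/4$ to both marginals. The chart images $E,E'$ are compact, with volumes in $[3/4,4/3]$. By continuity of translation in $L^1$, they satisfy the hypotheses of Lemma 8 for all small $\alpha$.

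Apply that lemma at $4\alpha/5$. Pull $\frac34Q$ back through the charts and complete it to a coupling, which property (i) permits. The inverse charts are uniformly continuous. So for small $\alpha$, property (ii) shows that the pairs counted by $I_Q(4\alpha/5)$ have $U,V\le\alpha$. Thus $J(\alpha)\gtrsim\tau\alpha$. Take $\alpha=k/(4(N-1))$ and apply Lemma 1. ∎

**Proof of (b).** We repeat the construction at a geometric sequence of scales, and then remove the resulting oscillation in $N$.

**Step 1: A self-similar coupling.** For $\alpha=(16d^3)^{-d}$ we have $\delta\le1/(4d)$, so Lemma 8 applies to the unit cubes. It gives an admissible $Q$ with $I_Q(\alpha)\ge c_0\tau\alpha$, where $c_0>0$ is absolute.

Choose an integer $j=O(d\log d)$ with
$$2^{-j}\le\min\big\{\alpha/(4d^{3/2}),\ c_0\tau\alpha/4\big\}.$$
Put $q_0=2^{jdd'}$ and $q=q_0^3$, so that $\log q=O(d^3\log d)$. Divide each unit cube into $q_0$ congruent large cubes, and each large cube into $q_0^2$ congruent small cubes.

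For each pair of large cubes $\Gamma\subset[0,1]^d$ and $\Gamma'\subset[0,1]^{d'}$, match $\lfloor q\,Q(\Gamma\times\Gamma')\rfloor$ small cubes of $\Gamma$ with as many small cubes of $\Gamma'$. Since $Q$ is admissible, this can be done without using any small cube twice. Extend the matching to a bijection $\pi$.

Iterating the subdivision gives almost every point an address in $\{1,\dots,q\}^{\mathbb N}$. Let $P_0$ pair a uniform point with address $(i_1,i_2,\dots)$ with the point whose address is $(\pi i_1,\pi i_2,\dots)$. Both marginals of $P_0$ are uniform. A *cell of level $i$* is a matched pair of cubes of volume $q^{-i}$. On each such cell, $P_0$ is $q^{-i}$ times a copy of itself under a pair of similarities.

On the partition into pairs of large cubes, $Q$ exceeds $P_0$ by total mass at most $q_0^2/q=1/q_0$. Large cubes have diameter at most $\alpha/(4d)$, while balls of volume $\alpha$ have radius at least $\alpha/2$. Moving both endpoints within their large cubes therefore enlarges the required radius by a factor of at most $1+1/d$, and the volume by a factor of at most $e$. Hence
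$$I_{P_0}(e\alpha)\ge I_Q(\alpha)-2/q_0\gtrsim\tau\alpha.$$

Two independent points share a cell of level $i$ with probability $q^{-i}$, so $J_{P_0}(e\alpha q^{-i})\gtrsim\tau\alpha q^{-i}$. By Lemma 1,
$$s_{N,k}(P_0)\gtrsim\tau\quad\text{whenever}\quad e\alpha q^{-i}\le\frac k{4(N-1)}\le e^2\alpha q^{-i}\ \text{ for some }i\ge0.\tag{7}$$

**Step 2: Asymptotic periodicity.** Fix $k$. In the rest of the proof, $O(\cdot)$ may depend on $k$, on the construction and on the level $i$. Let $H(R)$ be the expectation of $T$ for a Poisson process with intensity measure $R$. Coupling the processes and applying Lemma 2 gives
$$|H(R)-H(R')|\le C_1\|R-R'\|,\qquad H(NP)=Ns_{N,k}(P)+O(\sqrt N),\tag{8}$$
where $\|\cdot\|$ is the total mass of the variation measure.

Let $f$ be positive and constant on cells of level $i$. We claim that
$$H(\lambda fP_0)=\sum_{\text{cells}}H\big(\lambda f(\text{cell})\,q^{-i}P_0\big)+O(\lambda^{1-1/d}).\tag{9}$$
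Deleting the other cells can change a point's neighbor lists only if, in one of the spaces, fewer than $k$ other points are closer to it than the boundary of its cube. In dimension $n\in\{d,d'\}$, the expected number of such points is
$$O\Big(\lambda\int_0^\infty\mathbb P\big(\mathrm{Poi}(c_1\lambda r^n)<k\big)\,dr\Big)=O(\lambda^{1-1/n}),$$
with $c_1>0$ and the implied constants depending on $f$. Each point contributes at most $1$ to $T$, which proves (9).

Put $\Phi(u)=e^{-u}H(e^uP_0)\in[0,1]$. By (8), $\Phi$ is Lipschitz. By (9) with $i=1$ and $f=1$,
$$\Phi(u+\log q)-\Phi(u)=O(e^{-u/d}).$$
These errors are summable. So $F(u)=\lim_i\Phi(u+i\log q)$ exists, is Lipschitz, has period $\log q$, and satisfies $\Phi(u)-F(u)\to0$ as $u\to\infty$. By (7) and (8), $F\gtrsim\tau$ on an interval of length one.

**Step 3: Averaging over the period.** Let $P=fP_0$, where
$$f(x)=\frac1{\big(x_1+(q-1)^{-1}\big)\log q}.$$
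This is a probability measure with bounded marginal densities. Under $P$, the variable $\log f(X)$ is uniform on an interval of length $\log q$.

Let $f_i$ be the average of $f$ over cells of level $i$, so that $f_i\to f$ uniformly. By (9) and periodicity, as $\lambda\to\infty$,
$$\lambda^{-1}H(\lambda f_iP_0)=\int F(\log\lambda+\log f_i)\,f_i\,dP_0+o(1).$$
Replacing $f_i$ by $f$ changes the left side and the integral by amounts that vanish as $i\to\infty$, uniformly in $\lambda$. This follows from (8) and the Lipschitz property of $F$.

With $f$ in place of $f_i$, the integral equals the mean of $F$ over one period, for every $\lambda$. By (8),
$$\lim_{N\to\infty}s_{N,k}(P)=\frac1{\log q}\int_0^{\log q}F(u)\,du\gtrsim\frac\tau{\log q}\gtrsim d^{-5}(\sqrt3/2)^m.$$
∎

### C.5 Alignment Constrains Dimension (Corollary 1)

By Lemma 2, replacing one sample point changes $S_{N,k}$ by at most $2C_1/N$. Bounded differences give
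$$\mathbb P\big(|S_{N,k}-s_{N,k}(P)|\ge t\big)\le2\exp\big(-Nt^2/(2C_1^2)\big).$$
The Borel–Cantelli lemma yields $S_{N,k}-s_{N,k}(P)\to0$ almost surely, which proves the first claim.

Since $\psi$ is decreasing and $\psi(0)=1$, Theorem 3 gives $s^*\le1-(1-\psi(1))\,P(D_X\ne D_Y)$. The second claim follows from $1-\psi(1)>0.049>1/21$.

For constant dimensions, $s^*\le\psi(|d-d'|)\le\frac32(\sqrt3/2)^{|d-d'|}$. The remaining claims follow from $1/\log(2/\sqrt3)<7$ and $\psi(1)<0.951$. ∎
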